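\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\walk}{\mathsf{walk}}

\title{A Simple 2-Approximation for Non-preemptive Package Delivery with Heterogeneous Drones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drones of unit capacity, each with its own depot and speed, have to deliver a set of packages in a metric space so that the sum of their travel times is as small as possible. Erlebach, Luo and Zhang gave a $12$-approximation algorithm for the non-preemptive version of this problem, using a reduction to a tree combination problem and a multi-level primal-dual method. We give a short, self-contained proof of their constant-factor theorem and lower the factor to $2$. The algorithm treats every package as a vertex of a directed graph and finds one tree per drone, at a total cost no larger than that of an optimal schedule. Each drone then walks around its tree. The analysis is a single induction and uses no linear program. Together with a known bound on the benefit of handovers, the result gives a $4$-approximation algorithm for the preemptive version.
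\end{abstract}

\section{Introduction}
\label{sec:intro}

A delivery fleet often contains vehicles of different speeds that start from different places. Planning for such a fleet involves a trade-off: a fast drone may be too far away to be worth sending for one package, and yet be the best choice for a group of packages. The Min-Sum Collaborative Delivery (Min-Sum CD) problem of Erlebach, Luo and Zhang~\cite{ELZ} captures this trade-off. Drones that hold one package at a time must carry out a set of deliveries in a metric space in minimum total time. In the \emph{preemptive} version a package may be put down and passed on along the way, and in the \emph{non-preemptive} version it may not.

The main theorem of~\cite{ELZ} (Theorem~4.15) is that the non-preemptive version has a constant-factor approximation algorithm, and the factor obtained is~$12$. The proof builds a minimum spanning forest and shows that some way of combining its trees is nearly optimal. It then finds a good combination from a linear program of exponential size and its dual. This requires growing moats on all speed levels at once, keeping track of active, inactive and frozen components, pruning level by level, and invoking the degree argument of Goemans and Williamson~\cite{GW}.

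This paper makes two contributions. (1)~We prove the theorem without any of these steps. We choose nested sets of packages, one for each drone, lower the cost of entering them by a common amount~$\varepsilon$, and recurse. An optimal schedule saves at least $\varepsilon$, while our solution can be rearranged to pay $\varepsilon$ back exactly once. The only subroutines are graph search and shortest paths. (2)~The same proof gives the factor~$2$, for any number of depots and speeds. It therefore also improves the factors $4$ for a common depot and $11.8$ for two speeds in~\cite{ELZ}, and with a theorem of B\"artschi et al.~\cite{B+} it gives the factor $4$ for the preemptive version. Our algorithm runs in polynomial time, but we do not try to match the speed of the algorithm in~\cite{ELZ}, whose primal-dual phase works on a graph with only one vertex per drone.

After reviewing earlier work in Section~\ref{sec:related}, we fix the model in Section~\ref{sec:prelim}. Section~\ref{sec:preemptive} relates the two versions of the problem. Section~\ref{sec:main} contains the whole proof of the main theorem and does not depend on Section~\ref{sec:preemptive}. Section~\ref{sec:conclusion} concludes.

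\subsection{Related Work}
\label{sec:related}

\paragraph{Collaborative Delivery.}
B\"artschi et al.~\cite{B+} minimize the total energy used by agents with consumption rates $w_j$. For non-preemptive schedules and unit capacities, this is our objective with $w_j$ equal to the inverse speed. Their approximation ratio, measured against schedules with handovers, is $4\max_{i,j} w_i/w_j$. The ratio of~\cite{ELZ} does not depend on the speeds.

\paragraph{Dial a Ride.}
The non-preemptive problem with one vehicle and a closed route is the stacker crane problem, for which Frederickson, Hecht and Kim~\cite{FHK} obtained the ratio $9/5$. Representing a request by one vertex of a directed graph is a standard device in this setting, as is doubling a tree to get a route.

\paragraph{Heterogeneous TSP.}
Bae and Rathinam~\cite{BR}, for two vehicles, and Rathinam et al.~\cite{RRBS}, for any number, gave primal-dual $2$-approximation algorithms for the multi-depot TSP in which the vehicles have symmetric metric costs that increase with the vehicle index. The algorithm of~\cite{ELZ} adapts theirs. The observation that such monotone costs lead to nested components comes from these papers, and Lemma~\ref{lem:chain} is a directed form of it.

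\paragraph{Arborescences and Walks.}
The closest work in technique is that of Dezfuli, Friggstad, Post and Swamy~\cite{DFPS}. For a single cost function with vertex penalties, they compute an arborescence whose prize-collecting cost is at most that of any collection of rooted walks. We take from them the plan of comparing trees with walks, and the recursion that alternates between lowering the costs of entering arcs and shortcutting past a vertex that has become free. The lowering step goes back to Edmonds' arborescence algorithm~\cite{Edm} and is an instance of the local-ratio method~\cite{BE}. What we add is the extension to many monotone cost functions, by means of a nested family and the exchange argument of Lemma~\ref{lem:exchange}. Section~\ref{sec:main} uses no result from these papers.

\section{Preliminaries}
\label{sec:prelim}

We use the model and notation of~\cite{ELZ}. Let $(X,d)$ be a metric space and write $[n]=\{1,\dots,n\}$. Drone $j\in[k]$ starts at time $0$ at its depot $r_j\in X$ and needs time $d(x,y)/p_j$ to fly from $x$ to $y$. The drones are numbered so that $p_1\ge\dots\ge p_k>0$. Package $v\in[m]$ has a source $s_v\in X$ and a destination $t_v\in X$. The speeds and the distances between these points are given as rational numbers.

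\begin{definition}[Min-Sum CD]
A \emph{schedule} moves every package from its source to its destination, with no drone holding more than one package at a time. Its \emph{cost} is the sum, over all drones, of the time of the drone's last drop-off, where an unused drone contributes~$0$. The task is to find a schedule of minimum cost.
\end{definition}

\begin{definition}[Preemption]
In a \emph{non-preemptive} schedule, each package is picked up once, at its source, and dropped off once, at its destination. In a \emph{preemptive} schedule, a package may also be left at finitely many intermediate points and collected there later by any drone.
\end{definition}

Throughout, $\OPT$ is the minimum cost of a non-preemptive schedule. Paths and walks in a directed graph follow the directions of the arcs and may consist of a single vertex. An arc $(u,v)$ has \emph{tail} $u$, and it \emph{enters} a set $S$ if $u\notin S$ and $v\in S$.

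\section{Removing Preemption}
\label{sec:preemptive}

Theorem~3.1 of~\cite{ELZ} shows that forbidding preemption costs at most a factor of~$3$. The following earlier result gives the factor~$2$.

\begin{theorem}[{B\"artschi et al.~\cite[Theorem~8]{B+}}]
\label{thm:boc}
Suppose that agents of unit capacity deliver packages in an undirected graph with edge lengths, and that agent $j$ pays $w_j$ per unit of distance. Then there is a solution with exactly one pick-up and one drop-off per package whose total payment is at most twice the minimum achievable with handovers.
\end{theorem}

\begin{corollary}
\label{cor:gap}
Every preemptive schedule for Min-Sum CD costs at least $\OPT/2$.
\end{corollary}

\begin{proof}
Take a preemptive schedule of cost $C$, and consider the complete graph on the depots and the pick-up and drop-off points of this schedule. With $w_j=1/p_j$, the schedule pays at most $C$. Theorem~\ref{thm:boc} gives a non-preemptive solution that pays at most $2C$. No drone has to wait in such a solution, so $\OPT\le 2C$.
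\end{proof}

\section{Non-preemptive Min-Sum CD}
\label{sec:main}

We first restate the task as a covering problem in a directed graph (Section~\ref{sec:reduction}). We then prove two lemmas on nested sets (Section~\ref{sec:nested}) and use them to solve the covering problem (Section~\ref{sec:algorithm}).

\subsection{Reduction to a Covering Problem}
\label{sec:reduction}

Let $V$ be a finite set and let $\rho\notin V$ be a root. We work with the arc set $A=(V\cup\{\rho\})\times V$, so no arc leads to $\rho$. Let $c=(c_1,\dots,c_k)$ consist of nonnegative rational cost functions on $A$ with $c_j(v,v)=0$. We call $c$ \emph{monotone} if
\[
c_1(u,v)\le c_2(u,v)\le\dots\le c_k(u,v)\qquad\text{for all }u,v\in V.
\]
The costs of the arcs leaving $\rho$ need not be ordered.

\begin{definition}[Monotone Cover Problem]
A \emph{cover} is a tuple $F=(F_1,\dots,F_k)$ of subsets of $A$ such that every $v\in V$ is reachable from $\rho$ within some $F_j$. Its cost is $c(F)=\sum_j c_j(F_j)$. Let $\walk(V,c)$ be the minimum of $\sum_j c_j(W_j)$ over all walks $W_1,\dots,W_k$ that start at $\rho$ and together visit all of $V$, where arcs are counted with multiplicity. Given $V$ and monotone costs $c$, the \emph{Monotone Cover Problem} asks for a cover $F$ with $c(F)\le\walk(V,c)$.
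\end{definition}

A cover may branch, but it only has to compete with walks. This will allow us to delete vertices, since a walk can skip a vertex at no extra cost once the triangle inequality holds.

\begin{lemma}[Reducing Min-Sum CD to the Monotone Cover Problem]
\label{lem:reduction}
A polynomial-time algorithm for the Monotone Cover Problem yields a $2$-approximation algorithm for non-preemptive Min-Sum CD.
\end{lemma}

\begin{proof}
Let $V=[m]$. For $v\in V$ and $u\in V\setminus\{v\}$, put
\[
c_j(\rho,v)=\frac{d(r_j,s_v)+d(s_v,t_v)}{p_j},\qquad
c_j(u,v)=\frac{d(t_u,s_v)+d(s_v,t_v)}{p_j}.
\]
These costs are monotone because $p_1\ge\dots\ge p_k$. If drone $j$ delivers $v_1,\dots,v_q$ in this order, it needs at least as much time as the $c_j$-cost of the walk $\rho,v_1,\dots,v_q$. Hence $\walk(V,c)\le\OPT$, and we can compute a cover $F$ with $c(F)\le\OPT$.

Assign each package to one drone $j$ for which it is reachable from $\rho$ in $F_j$. Drone $j$ follows a depth-first search of $F_j$ from $\rho$, where $\rho$ stands for the point $r_j$ and $v\in V$ for the point $t_v$. When the search descends along $(u,v)$, the drone flies to $s_v$ and then to $t_v$, carrying package $v$ on the second leg if $v$ is assigned to it. When the search backs up along this arc, the drone retraces the two legs empty. Every package is delivered, and the total time is at most $2c(F)\le 2\,\OPT$.
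\end{proof}

\subsection{Nested Sets}
\label{sec:nested}

A \emph{chain} for $c$ is a sequence of sets $V\supseteq S_1\supseteq\dots\supseteq S_k\ne\emptyset$ such that $c_j(u,v)=0$ for all $j$ and all $u,v\in S_j$. Thus drone $j$ moves inside $S_j$ for free. The first lemma finds a chain in which drone $j$ cannot enter $S_j$ for free from the rest of $V$.

\begin{lemma}[Finding a Chain]
\label{lem:chain}
Suppose that $V\neq\emptyset$, that $c$ is monotone, and that every $c_j$ satisfies the triangle inequality. Then one can find in polynomial time a chain such that $c_j(u,v)>0$ for all $j$, all $u\in V\setminus S_j$ and all $v\in S_j$.
\end{lemma}

\begin{proof}
Let $Z_j(v)=\{u\in V: c_j(u,v)=0\}$, which contains $v$. We need nonempty nested sets with $Z_j(v)=S_j$ for every $v\in S_j$. Put $S_0=V$. For $j=1,\dots,k$, choose $x\in S_{j-1}$ minimizing $|Z_j(x)|$, and put $S_j=Z_j(x)$.

We have $S_j\subseteq S_{j-1}$. This is clear for $j=1$, and for $j>1$ monotonicity and induction give $Z_j(x)\subseteq Z_{j-1}(x)=S_{j-1}$. For $v\in S_j$, the triangle inequality gives $Z_j(v)\subseteq Z_j(x)$. Since $v\in S_{j-1}$, the choice of $x$ forces equality.
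\end{proof}

Given a chain and a cover $F$, an \emph{entry} is a pair $(i,a)$ such that $a\in F_i$ and $a$ enters $S_i$. One entry is always enough: the fastest drone that reaches its own set can take over everything that the slower drones do from there on.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $c$ be monotone and let $S_1,\dots,S_k$ be a chain for $c$. Every cover can be turned, in polynomial time and without increasing its cost, into a cover with exactly one entry.
\end{lemma}

\begin{proof}
Let $F$ be a cover, and let $j$ be the smallest index such that $F_j$ contains a path from $\rho$ to $S_j$. There is such an index because a vertex of $S_k$ lies in every set of the chain. Let $P$ be such a path, stopped at its first vertex $b$ in $S_j$. Let $R\supseteq S_j$ be the set of vertices reachable from $S_j$ in $H=F_j\cup\dots\cup F_k$, and note that $\rho\notin R$. Change $F$ in three steps:
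\begin{enumerate}
\item Move to $F_j$ every arc of $F_{j+1},\dots,F_k$ whose tail is in $R$.
\item Add to $F_j$ the arcs $(b,v)$ for all $v\in S_j\setminus\{b\}$.
\item For every $i$, delete from $F_i$ all arcs entering $S_i$, except that $F_j$ keeps the last arc of $P$.
\end{enumerate}
The first step does not increase the cost, by monotonicity, and the second adds only arcs of cost zero. After the third there is exactly one entry. It remains to check that every $v\in V$ is still covered.

Suppose that $v\in R$. The path $P$ and the arcs of step~2 survive, so the new $F_j$ reaches all of $S_j$. Take a path in $H$ from $S_j$ to $v$ with the fewest arcs. Its arcs have their tails in $R$, and none of them enters $S_j$. It therefore lies in the new $F_j$, which thus reaches $v$.

Suppose that $v\notin R$, and let $Q$ be a path from $\rho$ to $v$ in one of the original sets $F_i$. If $i<j$, then $Q$ avoids $S_i$ by the choice of $j$. If $i\ge j$, then $Q$ avoids $R\supseteq S_i$, as otherwise $v$ would be in $R$. In both cases no arc of $Q$ is removed from~$F_i$.
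\end{proof}

\subsection{Recursive Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:cover} first passes to shortest-path distances. If some vertex can then be reached from the root for free, the algorithm sets it aside. Otherwise it makes the sets of a chain cheaper to enter.

\begin{algorithm}[ht]
\caption{\textsc{Cover}$(V,c)$}
\label{alg:cover}
\begin{algorithmic}[1]
\State \textbf{if} $V=\emptyset$ \textbf{then return} $(\emptyset,\dots,\emptyset)$
\State for all $j$ and $(u,v)\in A$, let $\bar c_j(u,v)$ be the least $c_j$-cost of a $u$--$v$ path
\If{$\bar c_j(\rho,v)=0$ for some $j\in[k]$ and $v\in V$}
  \State $F\gets\textsc{Cover}(V\setminus\{v\},\bar c)$, with $\bar c$ restricted to the remaining arcs
  \State add $(\rho,v)$ to $F_j$
\Else
  \State let $S_1,\dots,S_k$ be the chain for $\bar c$ given by Lemma~\ref{lem:chain}
  \State $\varepsilon\gets\min\{\bar c_j(a): j\in[k],\ a\in A\text{ enters }S_j\}$
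  \State for all $j$, obtain $c'_j$ from $\bar c_j$ by subtracting $\varepsilon$ on all arcs entering $S_j$
  \State $F\gets\textsc{Cover}(V,c')$
  \State apply Lemma~\ref{lem:exchange} to $F$, with costs $c'$ and chain $S_1,\dots,S_k$ \label{line:exchange}
\EndIf
\State for all $j$, replace each $(u,v)\in F_j$ by a $u$--$v$ path of least $c_j$-cost \label{line:expand}
\State \Return $F$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:cover}
Algorithm~\ref{alg:cover} solves the Monotone Cover Problem.
\end{lemma}

\begin{proof}
We use induction on
\[
\mu(V,c)=|V|+|\{(j,a)\in[k]\times A : c_j(a)>0\}|.
\]
The case $V=\emptyset$ is trivial. Otherwise, the costs $\bar c$ satisfy the triangle inequality, and they are monotone because a path between two vertices of $V$ avoids $\rho$. As $\bar c\le c$, passing to $\bar c$ increases neither $\mu$ nor $\walk$. Line~\ref{line:expand} turns a cover $F$ into a cover of $c$-cost at most $\bar c(F)$. So it suffices to show that, just before this line, $F$ is a cover with $\bar c(F)\le\walk(V,\bar c)$.

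\emph{Case 1: $\bar c_j(\rho,v)=0$ for some $j$ and $v$.}
Deleting $v$ decreases $\mu$, and the added arc covers $v$ for free. By induction, $F$ is a cover with
\[
\bar c(F)\le\walk(V\setminus\{v\},\bar c)\le\walk(V,\bar c),
\]
where the second inequality follows by skipping $v$ in every walk.

\emph{Case 2: $\bar c_j(\rho,v)>0$ for all $j$ and $v$.}
Then $\varepsilon>0$ by Lemma~\ref{lem:chain}. The costs $c'$ are nonnegative and some positive cost has become zero, so $\mu$ decreases. The sets $S_1,\dots,S_k$ are still a chain for $c'$.

The costs $c'$ are also monotone. Indeed, for $u,v\in V$, the inequality $c'_j(u,v)\le c'_{j+1}(u,v)$ can fail only if $(u,v)$ enters $S_{j+1}$, and then $v\in S_j$. If $u\in S_j$, the left side is zero. If $u\notin S_j$, both sides were lowered by $\varepsilon$.

Hence the induction hypothesis and Lemma~\ref{lem:exchange} apply. After line~\ref{line:exchange}, $F$ is a cover with exactly one entry and $c'(F)\le\walk(V,c')$. Now take walks $W_1,\dots,W_k$ that attain $\walk(V,\bar c)$. Some $W_j$ visits a vertex of $S_k\subseteq S_j$, so it uses an arc entering $S_j$. These walks are therefore cheaper by at least $\varepsilon$ under $c'$, and
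\[
\bar c(F)=c'(F)+\varepsilon\le\walk(V,c')+\varepsilon\le\walk(V,\bar c).\qedhere
\]
\end{proof}

\paragraph{Running Time.}
For $|V|=m$ we have $\mu\le m+km^2$. Every call makes at most one recursive call, with smaller $\mu$, and otherwise needs $O(km^3)$ operations, dominated by the shortest-path steps. The total is $O(k^2m^5)$ arithmetic operations. After scaling the input costs by a common denominator, all costs are nonnegative integers that never increase, so their bit lengths stay polynomial.

\medskip
Lemmas~\ref{lem:reduction} and~\ref{lem:cover} now give the main theorem.

\begin{theorem}[Min-Sum CD]
\label{thm:main}
The non-preemptive Min-Sum CD problem, with arbitrary depots and speeds in an arbitrary metric space, has a deterministic polynomial-time $2$-approximation algorithm.
\end{theorem}

A non-preemptive schedule is also feasible when preemption is allowed, so Corollary~\ref{cor:gap} has the following consequence.

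\begin{corollary}
The same algorithm is a $4$-approximation algorithm for the preemptive Min-Sum CD problem.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We have proved the constant-factor theorem of Erlebach, Luo and Zhang for non-preemptive Min-Sum CD by one induction, with the factor $2$ in place of $12$. Dividing the packages among the drones loses nothing in this analysis, and the whole factor comes from traversing each tree in both directions. The speeds are used only to make the costs monotone. The proof therefore also applies when each drone has its own symmetric travel-time metric, provided that these metrics increase with the drone index on all pairs of package endpoints. Our routes end at their depots, so for $s_v=t_v$ this recovers the factor $2$ of Rathinam et al.~\cite{RRBS} as well. We leave open whether a factor below $2$ is achievable and whether the algorithm can be made fast enough for the large instances studied in~\cite{ELZ}.

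\end{document}
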